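# The Minimum Concave Cost Network Flow Problem with Any Number of Sources and a Fixed Number of Randomly Perturbed Nonlinear Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no bound on the number of sources or capacities is needed to solve this problem efficiently, once its $k$ nonlinear arc costs, and no other data, are slightly perturbed. Suppose that each of these costs, an arbitrary nondecreasing concave function, is multiplied by an independent factor uniform in $[1,1+\sigma]$. For fixed $k$, an exact optimum of the perturbed problem is then found with an expected number of elementary operations and cost evaluations polynomial in $1/\sigma$ and the number $n$ of arcs. If the marginal costs are bounded and the perturbation is a random linear term of relative size $\sigma$, the expected number is at most $(Ck/\sigma)^{k/2}P(n)$, where the constant $C$ and the polynomial $P$ do not depend on $k$. Without perturbation, exponentially many evaluations may be needed even for $k=1$.

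**Key words:** Minimum concave cost network flow, smoothed analysis, expected strongly polynomial algorithm, branch and bound.

## 1. Introduction

The Minimum Concave Cost Network Flow Problem (MCCNFP) is the basic model of transportation under economies of scale.

Let $G$ be a directed graph with $r$ nodes, none isolated, and arcs $a_1,\dots,a_n$. The nodes have rational *demands* $d_j$, and those with $d_j<0$ are the *sources*. The arcs have rational or infinite *capacities* $q_i>0$. We write $X$ for the set of *feasible flows*, the vectors $0\le x\le q$ with net inflow $d_j$ at every node $j$, and assume $X\neq\emptyset$.

In the terminology of [23], the first $k$ arcs are *black* and the others *white*. A black arc has a concave nondecreasing cost $g_i(t)$ with $g_i(0)=0$, which may jump at $0$ and is known only through evaluations. A white arc has cost $c_it$ with $c_i\ge0$. Setting $c_i=0$ for $i\le k$, the problem is

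$$\text{MCCNFP:}\qquad \text{minimize }\ \sum_{i=1}^k g_i(x_i)+cx\quad\text{s.t. } x\in X.$$

An infinite capacity can be replaced by any positive bound on the total supply, so we take $X$ to be a polytope. Elementary operations are arithmetic operations and comparisons on real numbers.

The problem is NP-hard. Its polynomial cases depend mostly on the shape of the network [1], [6], or on a small number of nonlinear elements. One source and one black arc were treated in [9] and [12]. Guided by the theorems of Lenstra [13] and Tardos [22], Tuy, Ghannadan, Migdalas and Värbrand [23] proved strong polynomial solvability when both $k$ and the number $h$ of sources are fixed, a finite capacity counting as a source. Their algorithm visits all linearity cells of

$$\psi(u)=\min\{cx:\ x\in X,\ x_i=u_i\ (i\le k)\},$$

and they bound the number of cells by a polynomial of degree $h+k-1$ in the number of sinks.

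This falls short of Lenstra's theorem in two respects: the linear part of the problem is restricted, and the degree grows with $k$. In the worst case the first defect is unavoidable, and so is the second under a standard hypothesis (Section 6). Our aim is to show that both can be removed by perturbing just $k$ numbers.

Let $0<\sigma\le1$ and let $\xi$ be uniformly distributed in $[0,\sigma]^k$. The instance is fixed first; then $\xi$ is drawn and given to the algorithm, together with $\sigma$. The task is to

$$\text{minimize }\ F_\xi(x)=\sum_{i=1}^k\big[g_i(x_i)+\xi_iw_i(x_i)\big]+cx\quad\text{s.t. }x\in X. \tag{1}$$

We consider two cases.

- **(U)** *Perturbed unit costs:* $w_i(t)=\Lambda_it$, where $\Lambda_i>0$ is a given bound on the difference between any two marginal costs (right derivatives) of $g_i$ on $(0,q_i)$. Fixed charges are allowed.
- **(S)** *Perturbed scale factors:* $w_i=g_i$, with no further assumption on $g_i$.

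We solve (1) exactly for every $\xi$, with any number of sources and capacities. The expected number of operations and evaluations is at most

$$(Ck/\sigma)^{k/2}P(n)\ \text{ in case (U)},\qquad f(k)\,\sigma^{-k/2}\big(n+\log(1/\sigma)\big)^{O(k)}\ \text{ in case (S)},$$

where $C$ is an absolute constant, $P$ is a fixed polynomial and $f$ depends only on $k$. Neither bound involves the numerical data.

These are smoothed bounds in the sense of Spielman and Teng [21]. The closest earlier result is that of Kelner and Nikolova [11] on low rank quasiconcave minimization with a randomly rotated objective. It requires integral vertices of polynomially bounded magnitude, as does the smoothed analysis of integer programs in [19]. Brunsch *et al.* [2] bound the expected number of breakpoints of a parametric flow when all arc costs are random, which covers $k=1$ in that model. The bounds of [2] and [11] hold because the perturbation leaves few candidate solutions. Ours does not change $\psi$, which may keep exponentially many cells. Approximation schemes [15], [24] take time polynomial in the inverse of the accuracy, and so do not give exact optima in polynomial time.

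The basic algorithm is a rectangular branch and bound method of the kind introduced by Falk and Soland [7] (see [20] for a finite version). It is made strongly polynomial by the decomposition of Frank and Tardos [8]. The number of boxes that survive near a nondegenerate minimum of a smooth function has been studied as the cluster problem [5]. Our main tool is a global bound on this number that needs no regularity. It is related to the isolating lemma [16], and its proof adapts Minty's parametrization of monotone sets [14].

Section 2 confines the black flows to a grid, and Section 3 proves the counting bound. Section 4 treats bounded marginal costs and extends the result to general polytopes. Section 5 treats arbitrary concave costs. Lower bounds are given in Section 6 and concluding remarks in Section 7.

## 2. The Grid of Flow Values

Let $\|\cdot\|$ be the maximum norm. Frank and Tardos [8] showed that, with a number of operations polynomial in $p$, any $a\in\mathbb Q^p$ can be written as

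$$a=\sum_{j=1}^{p'}\lambda_jv_j,\qquad \log\|v_j\|=O(p^2),\qquad \lambda_j\|v_j\|\le\frac{\lambda_{j-1}}{8p}\quad(j\ge2), \tag{2}$$

where $p'\le p$, the $\lambda_j$ are positive rationals and the $v_j$ are nonzero integer vectors. We call $[\lambda_j/2,\ 3p\lambda_j\|v_j\|]$ the $j$th *band* of $a$. The bands are disjoint and decrease with $j$.

Let $y_l$ be integers with $|y_l|\le2p\|v_l\|$, the first nonzero one being $y_j$. By (2),

$$\sum_{l>j}\lambda_l|y_l|\le\tfrac14\sum_{l>j}\lambda_{l-1}<\lambda_j/2.$$

Hence

$$\textstyle\sum_l\lambda_ly_l\ \text{ has the sign of } y_j,\text{ and its absolute value lies in the $j$th band.} \tag{3}$$

PROPOSITION 1. *Let $p=r+n$. With a number of operations polynomial in $n$ one can describe a set $V\subset\mathbb Q$ and compute a number $\Gamma\ge|V|$, with $\log\Gamma=O(n^3)$, such that:*

(a) *$V$ contains $0$, every $q_i$, and every component of every extreme flow;*

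(b) *the positive differences of elements of $V$ lie in $p$ intervals of the form $[\alpha,\Gamma\alpha]$;*

(c) *the element of $V$ of any given rank can be computed with polynomially many operations.*

*Proof.* Apply (2) to $a=(d,q)$ and put

$$V=\Big\{\sum_j\lambda_jy_j:\ y_j\in\mathbb Z,\ |y_j|\le p\|v_j\|\Big\},\qquad \Gamma=\max\{|V|,\ 6p\max_j\|v_j\|\}.$$

In an extreme flow, the arcs strictly between their bounds form a forest. Summing the balance equations on one side of a forest arc shows that every component has the form $za$ with $z\in\{0,\pm1\}^p$. This gives (a). By (3), (b) holds and the order of $V$ is the lexicographic order of the vectors $y$, which gives (c). □

Let $V_i=V\cap[0,q_i]$, and call $x\in X$ a *grid flow* if $x_i\in V_i$ for all $i\le k$. Replace $g_i$ and $w_i$ by their piecewise linear interpolants on $V_i$. The new objective is concave, is nowhere larger than the old one, and agrees with it at grid flows. It attains its minimum at an extreme flow, which is a grid flow. So the optimal value is unchanged, and *every grid flow that is optimal for the new costs is optimal for the original ones.*

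Unless the original costs are mentioned, $g_i$, $w_i$ and $F_\xi$ now refer to the interpolants. Their values and slopes at any point can be found by binary search in $V$ and two evaluations of the original cost.

## 3. Counting Nearly Optimal Cells

Write $w(x)=(w_1(x_1),\dots,w_k(x_k))$, so that $F_\xi=F_0+\langle\xi,w\rangle$, and let $F^*(\xi)$ be the minimum of $F_\xi$ on $X$. The next result uses only the compactness of $X$ and the continuity of $F_0$ and $w$.

PROPOSITION 2. *Let $\tau,\omega>0$. For each $i\le k$ let $\mathcal J_i$ be a fixed finite family of closed intervals, of positive length and with disjoint interiors, such that $\sum_{J\in\mathcal J_i}1/|J|\le\omega$. Call a cell $J_1\times\dots\times J_k$ active if it contains $w(x)$ for some $x\in X$ with $F_\xi(x)<F^*(\xi)+\tau$. Then the expected number of active cells is at most*

$$\big(4+2\sqrt{2\tau\omega/\sigma}\,\big)^k.$$

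*Proof.* Let $\nu=\lceil\sqrt{2\tau\omega/\sigma}\,\rceil$. Number each $\mathcal J_i$ from left to right, and divide the cells into $(\nu+1)^k$ classes according to the residues of their indices modulo $\nu+1$. It suffices to show that the expected number of active cells in one class is at most $2^k$.

Fix a class and a coordinate $i$. Two successive intervals used by the class are separated by $\nu$ other intervals. By the inequality between the arithmetic and harmonic means, their distance $\gamma$ satisfies

$$\frac1\gamma\le\frac1{\nu^2}\sum\frac1{|J|},$$

the sum being over those $\nu$ intervals. Define $\mu_i$ to be $0$ on the first interval of the class, and let it increase by $2\tau/\gamma$ across each such gap. Then

$$0\le\mu_i\le2\tau\omega/\nu^2\le\sigma.$$

Moreover, if $J\ne J'$ are used by the class, $y\in J$ and $y'\in J'$, then

$$(\mu_i(J)-\mu_i(J'))(y-y')\ge2\tau. \tag{4}$$

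For a cell $\Pi=J_1\times\dots\times J_k$ of the class put $\mu(\Pi)=(\mu_1(J_1),\dots,\mu_k(J_k))$. Let $\Xi_\Pi$ be the set of $\xi\in[0,\sigma]^k$ for which $\Pi$ is active. It is relatively open, because $F^*$ is continuous. We claim that the translates $\Xi_\Pi-\mu(\Pi)$ are pairwise disjoint.

Let $\Pi\neq\Pi'$, and let $\xi\in\Xi_\Pi$ and $\xi'\in\Xi_{\Pi'}$ be witnessed by $x$ and $x'$. Adding the inequalities

$$F_\xi(x)<F_\xi(x')+\tau,\qquad F_{\xi'}(x')<F_{\xi'}(x)+\tau$$

gives

$$\langle\xi-\xi',\ w(x)-w(x')\rangle<2\tau.$$

If $\xi-\xi'$ were equal to $\mu(\Pi)-\mu(\Pi')$, each coordinate in which the cells agree would contribute $0$ to this product. By (4), each of the others would contribute at least $2\tau$. This proves the claim.

The translates all lie in $[-\sigma,\sigma]^k$. Hence $\sum_\Pi\operatorname{vol}\Xi_\Pi\le(2\sigma)^k$, and division by $\sigma^k$ completes the proof. □

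## 4. Algorithm for the Case of Bounded Marginal Costs

In this section we assume one of the following:

- case (U) holds, and we put $K=1$;
- case (S) holds, and the marginal costs of each original $g_i$ on $(0,q_i)$ are positive and within a factor $2^K$ of one another, where $K\ge1$.

The slopes between positive grid points are averages of marginal costs, so they obey the same bounds.

A *segment* of arc $a_i$ is either $\{0\}$ or an interval $I=[t,t']$ with $t,t'\in V_i$ and $0<t\le t'$. Its *width* $\ell(I)$ is the length of $w_i(I)$, which vanishes only if $I$ is a point. The *bend* of a point is $0$. For any other segment, let $s^+\ge s^-$ be the first and last slopes of $g_i$ on $I$, and define the bend by

$$b(I)=\frac{s^+-s^-}{\Lambda_i}\ \text{ in case (U)},\qquad b(I)=2\Big(1-\frac{s^-}{s^+}\Big)\ \text{ in case (S)}.$$

Then $0\le b(I)\le2$, and the bend does not increase when $I$ shrinks.

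PROPOSITION 3. (a) *On a segment $I$, the function $g_i+\xi_iw_i$ exceeds its chord by an amount between $0$ and $\ell(I)b(I)$.*

(b) *The bends of pairwise disjoint segments of one arc sum to at most $2K$.*

*Proof.* (a) We may assume $t<t'$. For $y\in I$ we have $g_i(y)\le g_i(t')-s^-(t'-y)$, while the chord of $g_i$ is at least $g_i(t)+s^-(y-t)$. So $g_i$ exceeds its chord by at most

$$\eta=g_i(t')-g_i(t)-s^-(t'-t).$$

In case (U) the perturbation is linear, and $\eta\le(s^+-s^-)(t'-t)=\ell b$. In case (S) we have $t'-t\ge\ell/s^+$, so $(1+\xi_i)\eta\le2\ell(1-s^-/s^+)=\ell b$.

(b) The ranges $[s^-,s^+]$ of disjoint segments have disjoint interiors. In case (U) the sum is therefore at most $1$. In case (S) use $b\le2\ln(s^+/s^-)$. □

Define the *error* of a segment as

$$e(I)=\ell(I)\big(b(I)+1/\Gamma\big).$$

A segment that is not a point is *halved* as follows. Divide its grid points according to whether or not $w_i$ exceeds the midpoint of $w_i(I)$, and take the convex hull of each part. Each of the two *children* has width at most $\ell(I)/2$ and error at most $e(I)/2$. None of this depends on $\xi$.

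A *box* is a product $R=I_1\times\dots\times I_k$ of segments, and $e(R)=\max_ie(I_i)$. Let $LP(R)$ be problem (1) with the constraints $x_i\in I_i$ added and each black cost replaced by its chord on $I_i$. This is a linear minimum cost flow problem. Denote its optimal value by $\beta(R)$ and an optimal solution by $x^R$.

ALGORITHM 1.

(1) Construct $V$. Start a list with the $2^k$ boxes in which each $I_i$ is $\{0\}$ or the convex hull of $V_i\setminus\{0\}$.

(2) Solve $LP(R)$ for each new box $R$, and discard $R$ if it is infeasible.

(3) Select a box $R$ of the list with least $\beta(R)$. If $e(R)=0$, return $x^R$. Otherwise *split* $R$ by halving a side of largest error, replace it by the two resulting boxes, and go to (2).

THEOREM 1. *Under the assumptions of this section, Algorithm 1 solves (1) for every $\xi$. The expected number of elementary operations and evaluations is at most*

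$$K\,P(n)\,(CkK/\sigma)^{k/2},$$

*where $C$ is an absolute constant and $P$ a fixed polynomial. In case (U) this is $(Ck/\sigma)^{k/2}P(n)$.*

We first check correctness. Halving loses no grid point, so the list always has a box containing the black part of an optimal grid flow. The selected box therefore satisfies $\beta(R)\le F^*(\xi)$.

The algorithm stops, since every halving reduces the number of grid points in a side. When it stops, all sides are points. Then $x^R$ is a grid flow of cost $\beta(R)$, and so is optimal.

By Proposition 3(a), every box that is split satisfies

$$F_\xi(x^R)<F^*(\xi)+k\,e(R). \tag{5}$$

PROPOSITION 4. *For every $E>0$, the expected number of split boxes with $E/2<e(R)\le E$ is at most $(108)^k(kK/\sigma)^{k/2}$.*

*Proof.* Fix one of the $2^k$ initial boxes and count its descendants, itself included. Repeated halving of its $i$th side produces a binary tree of segments. Call a segment of this tree *large* if its error exceeds $E$, and let $\mathcal P_i$ be the set of maximal segments that are not large.

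Let $R$ be one of the boxes to be counted. Its side $I_i$ lies in a member $P_i$ of $\mathcal P_i$. If $I_i$ has a parent, that parent was the side of largest error in a box containing $R$, so its error exceeds $E/2$. All proper descendants of $P_i$ have error at most $E/2$. Thus $I_i$ is $P_i$ or a child of $P_i$, and at most $3^k$ of our boxes lie in a given product $P_1\times\dots\times P_k$.

We now define the families $\mathcal J_i$. If the root is not large, let $\mathcal J_i$ consist of one interval of length at least $E$ containing the image of the root under $w_i$. Otherwise, for each $P\in\mathcal P_i$ with parent $I$, put into $\mathcal J_i$ the half of $w_i(I)$ that defines $P$. These halves have disjoint interiors, and

$$\sum_{J\in\mathcal J_i}\frac1{|J|}\ \le\ 4\sum_{I\text{ large}}\frac1{\ell(I)}\ \le\ 8\sum_{I\text{ minimal large}}\frac1{\ell(I)}\ \le\ \frac8E\sum_{I\text{ minimal large}}\Big(b(I)+\frac1\Gamma\Big)\ \le\ \frac{24K}E.$$

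The second inequality holds because every large segment contains a minimal one, and widths at least double from child to parent. The last follows from Proposition 3(b), since the minimal large segments are disjoint and at most $\Gamma$ in number.

By (5), each of our boxes makes the cell corresponding to $P_1\times\dots\times P_k$ active for $\tau=kE$. Proposition 2 bounds the expected number of active cells by

$$\big(4+2\sqrt{48kK/\sigma}\,\big)^k\le18^k(kK/\sigma)^{k/2}.$$

Multiplying by $3^k2^k$ gives the result. □

*Proof of Theorem 1.* The error of a segment that is not a point is the product of three numbers:

- a positive difference of grid points;
- an average slope of $w_i$, which is determined within a factor $2^K$;
- a number in $[1/\Gamma,3]$.

By Proposition 1(b), the positive errors of boxes lie in $kp$ fixed intervals of the form $[\alpha,\ 3\cdot2^K\Gamma^2\alpha]$. So it is enough to apply Proposition 4 to $O(kp(K+\log\Gamma))$ powers of two. The expected number of splits is therefore

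$$O\big(kp(K+\log\Gamma)\big)\,(108)^k(kK/\sigma)^{k/2}. \tag{6}$$

A split needs a binary search in $V$, an update of a heap of at most $\Gamma^k$ boxes, and two linear flow problems, which are strongly polynomial [17], [22]. Its cost is thus polynomial in $n$. □

The network entered only through the grid and the subproblems. The result therefore extends to general linear constraints, where a single concave quadratic term already makes the problem NP-hard [18].

COROLLARY. *Let $X$ be any nonempty polytope on which $0\le x_i\le q_i$ for $i\le k$, where the $q_i\le2^L$ are positive integers. Suppose that the first $k$ coordinates of its vertices have denominators at most $2^L$. Let $c$ be arbitrary and let the $g_i$ be as in Theorem 1. Then (1) is solved exactly by an expected number*

$$O\big(k(K+L)\big)\,(108)^k(kK/\sigma)^{k/2}$$

*of linear programs over intersections of $X$ with boxes.*

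*Proof.* Let $V$ consist of the fractions in $[0,2^L]$ with denominator at most $2^L$. It contains the relevant coordinates of all vertices, and satisfies Proposition 1(b) with $p=1$ and $\Gamma=2^{3L+1}\ge|V|$. A segment can be halved by bisection and continued fractions. Now apply (6). □

*Remarks.* (i) By Markov's inequality, for every instance the work exceeds $1/\epsilon$ times the stated bound on at most a fraction $\epsilon$ of the cube $[0,\sigma]^k$.

(ii) The proof also applies when the data are integers, $X$ is the set of integer flows, and the white costs are convex. The grid then consists of integers, and the subproblems are polynomially solvable convex cost flow problems [10]. Networks with both convex and concave costs are mentioned at the end of [23].

## 5. Algorithm for General Concave Costs

We now treat case (S) with no bound on the marginal costs, and write $\theta_i=1+\xi_i\in[1,2]$. The plan is to determine first the flows on the black arcs whose marginal costs at the optimum are largest, and then to recurse on the others. A short list of reference numbers will contain the order of magnitude of these marginal costs.

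Let $g_i^+(t)$ be the slope of $g_i$ to the right of $t$, with $g_i^+(q_i)=0$. Then

$$g_i(y)\le g_i(t)+g_i^+(t)(y-t)\qquad\text{for all } t,y\in[0,q_i]. \tag{7}$$

Apply (2) to $c$, and let $c^j=\sum_{l\le j}\lambda_lv_l$ for $j=0,\dots,p'$. Let $X^j$ be the face of $X$ on which $c^jx$ is minimal. For each $j$ and each integer vector $y\in[-k!,k!]^k$, compute a flow minimizing $\sum_{i\le k}y_ix_i$ over $X^j$. Let $T_i$ be the set of $i$th components of these flows.

The *reference set* $D$ consists of the positive numbers among the following:

- the $\lambda_j$ in the decomposition of $c$;
- the slopes $g_i^+(t)$ with $t\in T_i$;
- the slopes of the chords of $g_i$ between two points of $T_i$.

For fixed $k$ it has $O(n^2)$ elements, and it does not depend on $\xi$.

Put

$$\delta=\frac{\sigma}{4k\cdot27^n},\qquad Z=\frac{8k}\delta.$$

Let $W$ be the largest ratio between the endpoints of a band of $c$ (with $W=1$ if $c=0$). Let $K$ be the least integer with $2^K\ge4WZ^k$, so that $K=O(n^2+n\log(1/\sigma))$.

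For a nonempty set $A\subset\{1,\dots,k\}$, a number $\kappa>0$ and signs $\varepsilon\in\{\pm1\}^A$, define

$$U(A,\kappa,\varepsilon):\quad\text{minimize }\ \sum_{i\in A}\theta_i(1+\delta\varepsilon_i)g_i(x_i)+cx\quad\text{s.t. }x\in X,\ x_i\in H_i\ (i\in A).$$

Here $H_i$ is the union of the closed linear pieces of $g_i$ with slope in $[\kappa,2^K\kappa]$. It is an interval, possibly empty. After shifting each $x_i$ by the left endpoint of $H_i$ and dropping constants, Theorem 1 applies to this problem whenever it is feasible.

ALGORITHM 2.

(1) Compute and record a flow minimizing $cx$. If $k=0$, return it.

(2) Compute $D$. For each nonempty $A$ and each $\kappa=2^j\rho$, with $\rho\in D$ and $j$ an integer with $|j|\le K$, such that the problems $U(A,\kappa,\varepsilon)$ are feasible, **do:**

 2.1 Solve $U(A,\kappa,\varepsilon)$ for every $\varepsilon$ by Algorithm 1.

 2.2 If the solutions do not all agree on $A$, enumerate all extreme flows, return the cheapest, and stop.

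 2.3 Otherwise fix the flows on $A$ at their common values, delete these arcs and adjust the demands. Solve the remaining problem recursively, with its original costs and factors $\theta_i$, and record the resulting flow in $G$.

(3) Return the recorded flow that is cheapest for the original perturbed costs.

THEOREM 2. *In case (S), for arbitrary nondecreasing concave costs and any number of sources and capacities, Algorithm 2 solves (1) for every $\xi$. The expected number of elementary operations and evaluations is at most*

$$f(k)\,\sigma^{-k/2}\big(n+\log(1/\sigma)\big)^{O(k)},$$

*where $f$ depends only on $k$.*

We shall use the following fact twice. Given $x,y\in X$, write $y-x$ as a sum of cycle flows whose signs agree with those of $y-x$. Let $z'$ be the sum of the cycles that use an arc of $A$, and $z''$ the sum of the others. With $x_A$ denoting the restriction of $x$ to $A$,

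$$x+z',\ x+z''\in X,\qquad z''_A=0,\qquad \|z'\|\le\|y_A-x_A\|_1. \tag{8}$$

Fix an optimal extreme flow $x^*$, and let $\pi_i=g_i^+(x_i^*)$.

PROPOSITION 5. *If the $\pi_i$ are not all zero, there are a nonempty set $A$ and a number $\kappa=2^j\rho$, with $\rho\in D$ and $|j|\le K$, such that*

$$\kappa\le\pi_i\le2^K\kappa\quad(i\in A),\qquad \pi_i\le2\kappa/Z\quad(i\notin A). \tag{9}$$

*Proof.* List the $\pi_i$ in decreasing order, and cut the list at the first drop by a factor greater than $Z$, if there is one. Let $A$ be the initial part and $\pi>0$ its least value. Then

$$\pi\le\pi_i\le Z^{k-1}\pi\quad(i\in A),\qquad\pi_i<\pi/Z\quad(i\notin A).$$

It suffices to find $\rho\in D$ within a factor $2WZ^k$ of $\pi$, for we may then take $\kappa=2^j\rho\in(\pi/2,\pi]$.

If the interval $[\pi/Z,\ Z^k\pi]$ meets a band of $c$, the corresponding $\lambda_j$ will do. Otherwise let $j$ be the number of bands above this interval. By (2) and (3), $\|c-c^j\|_1<\pi/Z$, and every nonzero number $c^jz$ with $z\in\{0,\pm1\}^n$ has absolute value greater than $Z^k\pi$.

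By (7), $x^*$ minimizes the linear function $cx+\sum\theta_i\pi_ix_i$ on $X$. On a unit cycle flow, this function differs from $c^jx$ by at most $\pi/Z+2kZ^{k-1}\pi<Z^k\pi$. So no cycle can improve $c^jx$ at $x^*$, and $x^*\in X^j$.

Let $Q$ be the projection of $X^j$ on the coordinates in $A$. We claim that every vertex $v$ of $Q$ has $v_i\in T_i$ for $i\in A$. The edges of $Q$ are parallel to vectors in $\{0,\pm1\}^A$. Choose a linear form minimized only at $v$ and vanishing at no nonzero such vector. The system

$$zy\ge1\qquad\text{for all }z\in\{0,\pm1\}^A\text{ at which the form is positive}$$

defines a nonempty pointed polyhedron. By Cramer's rule, a positive multiple of one of its vertices is an integer vector $y$ with entries at most $k!$ in absolute value. This $y$ increases along every edge leaving $v$, so it too is minimized only at $v$. The claim follows.

Write $x_A^*$ as the expectation $\mathbb Ev$ of a random vertex of $Q$. For each $v$ choose a flow of $X^j$ projecting to it, and apply (8) to $x^*$ and this flow. Every cycle of the decomposition has nonnegative $c^j$-cost and their total is zero, so $c^jz'=0$. By (7), (8) and the optimality of $x^*$,

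$$0\le F_\xi(x^*+z')-F_\xi(x^*)\le\sum_{i\in A}\theta_i\big(g_i(v_i)-g_i(x_i^*)\big)+(2k+1)\frac\pi Z\|v-x_A^*\|_1.$$

Put $\gamma_i(t)=g_i(x_i^*)+\pi_i(t-x_i^*)-g_i(t)\ge0$. Taking expectations, and using $\theta_i\ge1$ and $Z\ge4(2k+1)$, we obtain

$$\sum_{i\in A}\mathbb E\gamma_i(v_i)\le\frac\pi4\sum_{i\in A}\mathbb E|v_i-x_i^*|.$$

If the right side is zero, then $x_A^*$ is a vertex of $Q$ and $\pi\in D$. Otherwise some $i\in A$ with $\mathbb E|v_i-x_i^*|>0$ satisfies

$$\mathbb E\gamma_i(v_i)\le\frac\pi4\,\mathbb E|v_i-x_i^*|=\frac\pi2\,\mathbb E(v_i-x_i^*)_+=\frac\pi2\,\mathbb E(x_i^*-v_i)_+.$$

So on each side of $x_i^*$ there is a point $t\in T_i$ with $\gamma_i(t)\le(\pi/2)|t-x_i^*|$. The chord from $x_i^*$ to either point has slope within $\pi/2$ of $\pi_i$. The chord between the two points then does too, and its slope is the required $\rho$. □

PROPOSITION 6. *Let $A$ and $\kappa$ satisfy (9). Then the problems $U(A,\kappa,\varepsilon)$ are feasible. If the solutions found in Step 2.1 all have the same restriction $u$ to $A$, then $u=x_A^*$.*

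*Proof.* By (9), $x^*$ is feasible for these problems. Suppose that $\Delta=\|u-x_A^*\|_1>0$. Choose $\varepsilon$ so that $\varepsilon_i(u_i-x_i^*)\ge0$ for all $i\in A$. Let $y$ be the solution found for this $\varepsilon$, and apply (8) to $x^*$ and $y$.

The flow $x^*+z''=y-z'$ is feasible for $U(A,\kappa,\varepsilon)$, so it is no cheaper than $y$ in that problem. Hence

$$\sum_{i\in A}\theta_i\big(g_i(u_i)-g_i(x_i^*)\big)+cz'\le-\delta\sum_{i\in A}\theta_i\,|g_i(u_i)-g_i(x_i^*)|\le-\delta\kappa\Delta.$$

By (7), (8) and (9), passing from $x^*$ to $x^*+z'$ raises the total cost of the other black arcs by at most $4k\kappa\Delta/Z=\delta\kappa\Delta/2$. Thus $F_\xi(x^*+z')<F_\xi(x^*)$, a contradiction. □

*Proof of Theorem 2.* Correctness follows by induction on $k$, and is clear if Step 2.2 is executed. If all $\pi_i$ vanish, then $x_i^*$ maximizes each black cost, so the flow of Step 1 is optimal. Otherwise Propositions 5 and 6 show that some execution of Step 2.3 fixes $x_A=x_A^*$, and so records an optimal flow.

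For the running time, fix a pair $(A,\kappa)$ of Step 2. These pairs do not depend on $\xi$. By Theorem 1, the expected cost of Step 2.1 is at most $2^kK(CkK/\sigma)^{k/2}$ times a polynomial in $n$.

Consider next Step 2.2. The common feasible set of the problems $U(A,\kappa,\varepsilon)$ has at most $3^n$ vertices, and every optimal solution is a convex combination of optimal vertices. If the solutions disagree on $A$, there are therefore vertices $y,y'$ with $y_A\ne y_A'$, each optimal for some $\varepsilon$. Put

$$\Delta'=\max_{i\in A}|g_i(y_i)-g_i(y_i')|,$$

which is positive because $g_i$ is strictly increasing on $H_i$. The two optimality conditions give

$$\Big|\sum_{i\in A}\theta_i\big(g_i(y_i)-g_i(y_i')\big)+c(y-y')\Big|\le2k\delta\Delta'.$$

One of the $\theta_i$ has coefficient $\pm\Delta'$ here, so for given $y,y'$ this event has probability at most $4k\delta/\sigma=27^{-n}$. The enumeration is thus triggered with probability at most $3^{-n}$. It costs $3^n$ times a polynomial, so its expected cost is polynomial.

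Finally, the instance in Step 2.3 depends only on the $\xi_i$ with $i\in A$, and the remaining $\xi_i$ are independent of these. Let $S(k)$ be the supremum of the expected work over instances with at most $n$ arcs, at most $k$ of them black. For some function $f_1$ we have shown

$$S(k)\le f_1(k)\,n^2K\,\big[n^{O(1)}K(K/\sigma)^{k/2}+S(k-1)\big].$$

Since $S(0)$ is polynomial in $n$, the bound follows. □

## 6. Lower Bounds

We first show that the perturbation cannot be omitted, and that the exponent of $1/\sigma$ in the Corollary cannot be lowered. Part (a) is a standard adversary argument applied to a network of Zadeh [25], in the form used in [4].

PROPOSITION 7. *Let $N\ge2$ be a power of two with $k\sigma N^2<1/2$. In either case (U) or (S), the following hold with probability one for any algorithm that is always correct.*

(a) *For $k=1$ there is a network with $O(\log N)$ arcs on which the algorithm makes at least $(N-1)/2$ evaluations.*

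(b) *Suppose the algorithm learns about $X$ only from optimal solutions of linear programs over intersections of $X$ with boxes in the first $k$ coordinates. Then there is a polytope in $\mathbb R^{k+1}$ on which it solves at least $((N-1)/3)^k$ such programs.*

*Proof.* Let $\varphi$ be the piecewise linear function on $[0,N]$ with value $(N-t)(N-t-1)/2$ at integers $t$. Take $g_i=\varphi(0)-\varphi$ and $\Lambda_i=N$. The perturbation then adds less than $1/2$ to the cost of any solution.

(a) There is a network with $O(\log N)$ arcs in which shipping $t\in\{0,\dots,N\}$ units costs $t(t-1)/2$. For $N=1$ it is one free arc of capacity $1$. To pass from $H$ to $2H$, add a new origin and destination and four arcs of capacity $H$:

- from the new origin to the old origin, and from the old destination to the new one, at cost $0$;
- from the new origin to the old destination, and from the old origin to the new destination, at unit cost $H-1/2$.

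It is optimal to send $\min\{t,2H-t\}$ units through the old network, and the formula follows.

Require $N$ units and add a black arc from origin to destination. Every flow value on this arc is optimal before perturbation, so only the value $0$ is optimal when $\xi_1>0$.

Now lower $g_1$ by $1/2$ at one integer $a\in\{1,\dots,N-1\}$, interpolating linearly. The function remains concave and nondecreasing, and the value $0$ ceases to be optimal. The algorithm must therefore evaluate $g_1$ in every interval $(a-1,a+1)$.

(b) Let $\Phi(u)=\sum_i\varphi(u_i)$ and

$$X=\{(u,z):\ u\in[0,N]^k,\ \Phi(u)\le z\le kN^2\},$$

with linear cost $z$. As before, only $u=0$ is optimal.

For $a\in\{1,\dots,N-1\}^k$, let $X_a$ be the convex hull of $X$ and $(a,\Phi(a)-1/2)$. On $X_a$ the choice $u=0$ is not optimal. If a unit lattice cube does not contain $a$, the affine function that agrees with $\Phi$ on it is at most $\Phi(a)-1$ at $a$. So $X_a$ and $X$ coincide over that cube.

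A local minimum of a linear program is global. Hence an answer $(u,z)$ given for $X$ remains valid for $X_a$ unless $\|u-a\|\le1$. Each answer thus excludes at most $3^k$ of the $(N-1)^k$ polytopes $X_a$, and all of them must be excluded. □

The growth of the exponent with $k$ also appears for explicitly given networks.

PROPOSITION 8. *From a graph on $\nu$ vertices and an integer $k$ with $3\le k\le\nu$, one can construct in polynomial time an uncapacitated single source instance with $k$ piecewise linear black costs, and a value $\sigma=\nu^{-O(1)}$, with the following property. In cases (U) and (S), for every $\xi\in[0,\sigma]^k$, the optimal value of (1) decides whether the graph has a clique of size $k-1$.*

*Proof.* Give vertex $v\in\{1,\dots,\nu\}$ the label $v+2\nu v^2$. A nonzero difference of two labels determines both vertices. Let $\chi(z)=0$ if $z$ is the difference of the labels of adjacent vertices, and $\chi(z)=1$ otherwise.

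Put $B=3k\nu^3$. Let $Y_1,\dots,Y_{k-1}$ be the set of labels, and let $Y_k=\{-B,\dots,0\}$. Define $\phi_{ij}(z)=\chi(z)-z^2$ for $i<j<k$, and $\phi_{ik}(z)=-z^2$. Then

$$\Psi(y)=k\sum_iy_i^2+\sum_{i<j}\phi_{ij}(y_i-y_j)=\Big(\sum_iy_i\Big)^2+\sum_{i<j<k}\chi(y_i-y_j).$$

The minimum of $\Psi$ on $\prod Y_i$ is $0$ if the clique exists, and at least $1$ otherwise.

The numbers $b_{ijl}=2\phi_{ij}(l)-\phi_{ij}(l-1)-\phi_{ij}(l+1)$ lie in $[0,4]$. On integers $|z|\le2B$, the function $\phi_{ij}(z)$ differs from $\sum_{|l|<2B}b_{ijl}\min\{z,l\}$ by an affine function.

Join the source by black arcs to nodes $1,\dots,k$. For each $(i,j,l)$ create a node with demand $b_{ijl}$, reached from node $i$ at unit cost $2B$ and from node $j$ at unit cost $2B+l$. If the black arcs had unit costs $B+y_i$, the optimal value would be

$$\sum_{i,j,l}b_{ijl}\big(3B+y_j+\min\{y_i-y_j,\ l\}\big).$$

Up to a known constant this equals $\Psi(y)-\sum_if_i(y_i)$, for explicit quadratic functions $f_i$ normalized by $\min_{Y_i}f_i=0$. Take

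$$g_i(t)=\min_{y\in Y_i}\{f_i(y)+(B+y)t\},\qquad\Lambda_i=2B.$$

Exchanging the minimizations over flows and over $y$ shows that the unperturbed optimal value is $\min\Psi$ plus that constant. The total demand is at most $8k^2B$. So for $\sigma=1/(32k^2B^2)$ the perturbation adds at most $1/2$. □

Under the exponential time hypothesis, cliques of size $k$ cannot be found in time $f(k)\nu^{o(k)}$ [3]. Its randomized form therefore excludes expected time $f(k)(n/\sigma)^{o(k)}$ for (1), on a machine that reads the digits of $\xi$ as needed. Taking $\xi=0$ shows, under the same hypothesis, that the degree of the polynomial in [23] cannot be reduced to $o(k)$ even for $h=1$.

## 7. Conclusion

The number of sources, one of the two parameters on which the theorem of [23] depends, matters only for exceptional values of the nonlinear costs. With a fixed number of black arcs and slightly random scale factors, MCCNFP is solvable in expected strongly polynomial time on every network. With bounded marginal costs and slightly random unit costs, the degree of the polynomial is also independent of $k$, as in Lenstra's theorem.

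The bounds concern expectations, as Proposition 7 shows they must, and the constants have not been optimized. We do not know whether the degree in Theorem 2 can be made independent of $k$.

## References

1. Ahmed, S., Q. He, S. Li, and G.L. Nemhauser (2016), On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, *SIAM Journal on Optimization* **26**, 2059–2079.
2. Brunsch, T., K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner (2015), Smoothed analysis of the successive shortest path algorithm, *SIAM Journal on Computing* **44**, 1798–1819.
3. Chen, J., X. Huang, I.A. Kanj, and G. Xia (2006), Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences* **72**, 1346–1367.
4. Disser, Y. and M. Skutella (2019), The simplex algorithm is NP-mighty, *ACM Transactions on Algorithms* **15**, Article 5.
5. Du, K. and R.B. Kearfott (1994), The cluster problem in multivariate global optimization, *Journal of Global Optimization* **5**, 253–265.
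6. Erickson, R.E., C.L. Monma, and A.F. Veinott (1987), Send-and-split method for minimum-concave-cost network flows, *Mathematics of Operations Research* **12**, 634–664.
7. Falk, J.E. and R.M. Soland (1969), An algorithm for separable nonconvex programming problems, *Management Science* **15**, 550–569.
8. Frank, A. and É. Tardos (1987), An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7**, 49–65.
9. Guisewite, G. and P.M. Pardalos (1993), A polynomial time solvable concave network flow problem, *Networks* **23**, 143–147.
10. Hochbaum, D.S. and J.G. Shanthikumar (1990), Convex separable optimization is not much harder than linear optimization, *Journal of the ACM* **37**, 843–862.
11. Kelner, J.A. and E. Nikolova (2007), On the hardness and smoothed complexity of quasi-concave minimization, *Proc. 48th IEEE Sympos. Foundations of Computer Science*, 472–482.
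12. Klinz, B. and H. Tuy (1993), Minimum concave-cost network flow problems with a single nonlinear arc cost, in *Network Optimization Problems*, eds. D.-Z. Du and P.M. Pardalos, World Scientific, 125–143.
13. Lenstra, H.W. Jr. (1983), Integer programming with a fixed number of variables, *Mathematics of Operations Research* **8**, 538–548.
14. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* **29**, 341–346.
15. Mittal, S. and A.S. Schulz (2013), An FPTAS for optimizing a class of low-rank functions over a polytope, *Mathematical Programming* **141**, 103–120.
16. Mulmuley, K., U.V. Vazirani, and V.V. Vazirani (1987), Matching is as easy as matrix inversion, *Combinatorica* **7**, 105–113.
17. Orlin, J.B. (1993), A faster strongly polynomial minimum cost flow algorithm, *Operations Research* **41**, 338–350.
18. Pardalos, P.M. and S.A. Vavasis (1991), Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* **1**, 15–22.
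19. Röglin, H. and B. Vöcking (2007), Smoothed analysis of integer programming, *Mathematical Programming* **110**, 21–56.
20. Shectman, J.P. and N.V. Sahinidis (1998), A finite algorithm for global minimization of separable concave programs, *Journal of Global Optimization* **12**, 1–36.
21. Spielman, D.A. and S.-H. Teng (2004), Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *Journal of the ACM* **51**, 385–463.
22. Tardos, É. (1985), A strongly polynomial minimum cost circulation algorithm, *Combinatorica* **5**, 247–255.
23. Tuy, H., S. Ghannadan, A. Migdalas, and P. Värbrand (1995), The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs, *Journal of Global Optimization* **6**, 135–151.
24. Vavasis, S.A. (1992), Approximation algorithms for indefinite quadratic programming, *Mathematical Programming* **57**, 279–311.
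25. Zadeh, N. (1973), A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* **5**, 255–266.
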